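# Sharp Limits of Generative Ambiguity Modeling via Losses of the Generated Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative ambiguity modeling for Distributionally Robust Optimization (DRO) lets the adversary choose any model whose loss on the nominal distribution is within a budget. Such a set should contain every small shift of the nominal distribution and nothing far from it. We determine how well these goals can be combined by losses that depend on a model only through the distribution it generates.

Let the data lie in the unit ball of $\mathbb R^d$, and suppose the set always contains the $p$-Wasserstein ball of radius $r$. Put $\rho=\min\{1,\sqrt d\,r^{\min(p,2)/2}\}$. For fixed $p$, large $d$ and $r\ge 2^{-c_pd}$, the smallest achievable $1$-Wasserstein radius of the set, in the worst case over nominal distributions, has order $\rho$ when $p<2$ and $\rho\ln(e/\rho)$ when $p\ge2$. The lower bound allows any data-dependent budget and, for finite $p$, minibatches of size up to $2^{c_pd}$. A single-sample loss attains it. For $p\ge2$, that loss is a reweighted diffusion loss evaluated with exact denoisers, whereas the inclusive KL divergence at any one noise level gives a radius of order at least $\sqrt\rho$.

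## 1 Introduction

DRO protects a decision against all distributions in an ambiguity set. Wen and Yang (2026) build this set from the generative models whose reconstruction loss on the nominal distribution is at most a budget. They want it to cover shifts of the support, as a Wasserstein ball does, and to stay consistent with the nominal distribution. Their Lemma 1 certifies consistency through the inclusive KL divergence. They suggest consistency bounds for other training losses as future work.

This raises a quantitative question. Once the budget covers all shifts of size $r$, how far can the adversary go? Can a better loss keep that distance comparable to $r$?

We answer this for losses that depend on the generated distribution and on a minibatch of data. The class includes the log-likelihood, score matching with a distribution's own score, kernel scores and minibatch transport losses. We do not assume that the loss is proper, bounded or continuous.

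Our contributions are as follows. All concern the unit ball of $\mathbb R^d$, with $\rho$ as in the abstract, and the lower bounds require large $d$ and $r\ge2^{-c_pd}$.

**(1)** Theorem 1 shows that every such loss, on some nominal distribution, scores a far model at least as well as a model within $W_p$-distance $r$. The far model is at distance $\Omega(\rho)$ for $p<2$ and $\Omega(\rho\ln(e/\rho))$ for $p\ge2$. The batch size may be $2^{c_pd}$ for finite $p$, and is one for $p=\infty$.

**(2)** Theorem 2 matches both bounds, including the logarithm, with a single-sample loss. In particular, the set can be kept within a small constant radius only up to shifts of order $d^{-1/\min(p,2)}$.

**(3)** Proposition 1 shows that for $p\ge2$ the inclusive KL divergence gives radius $\Omega(\sqrt\rho)$ at every noise level. A certificate of Wen and Yang's kind can therefore be improved almost quadratically, and no further within this class.

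**(4)** Corollary 1 transfers the lower bound to parameterized models, including diffusion models, when each test distribution is represented by a parameter that does not depend on the nominal distribution. An example shows that some restriction of this kind is necessary.

## 2 Related Work

**Generative Ambiguity Sets.** Besides Wen and Yang (2026), Zhang, Li and Jin (2026) constrain generators by a Sinkhorn divergence and derive a qualitative Wasserstein modulus. Dupuis et al. (2026) show that the bound on KL by the score-matching loss cannot be tightened in general. Zhou (2026) shows that small score error need not imply Wasserstein convergence. These works analyze particular losses, while we optimize over the loss.

**Scoring Rules and Metrics.** The closest earlier results concern exact agreement between a score and a metric. Nau (1985) shows that no scoring rule orders forecasts exactly by $L_1$ distance, and Fissler and Ziegel (2019) study metrical order-sensitivity for functionals. Bellemare et al. (2017) show that the sample Wasserstein loss has biased gradients. Aiyer et al. (2026) show that log-likelihood fails to rank models by total variation, although pairwise tests do so within a factor of three. Kunkel, Trabs and Gneiting (2026) compare particular score divergences with $W_1$.

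Non-embeddability theorems for transport metrics (Khot and Naor, 2006; Naor and Schechtman, 2007) are similar in spirit. They do not apply here, since a loss need not define a metric. To our knowledge, the optimal approximation over all losses had not been determined.

**Techniques.** Our minibatch step uses moment matching in the manner of Wu and Yang (2016), together with the standard polynomial construction of $k$-wise independence. Our rounding step is the Shapley–Folkman vertex argument. The cascade in Section 5 resembles resampling in Fleming–Viot particle systems. The upper bound uses multiscale chaining (Dudley, 1969). Weighted diffusion losses were related to noise-augmented likelihood objectives by Kingma and Gao (2023).

## 3 Loss-Based Ambiguity Modeling in DRO

Let $B^d$ be the Euclidean unit ball and $\mathcal P$ the set of finitely supported distributions on it. Write $W_p$, $1\le p\le\infty$, for the Wasserstein distances. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

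A **$k$-sample loss** is any function $\ell(Q;x_1,\dots,x_k)\in(-\infty,+\infty]$ of a model $Q\in\mathcal P$ and $k$ points. A **budget rule** is any function $\epsilon:\mathcal P\to\mathbb R$. They define
$$
J(Q,P)=\mathbb E_{x_{1:k}\sim P^{\otimes k}}\,\ell(Q;x_{1:k}),\qquad
\mathcal A(P)=\{Q\in\mathcal P: J(Q,P)\le\epsilon(P)\}.
$$
The budget may use complete knowledge of $P$. In particular, it absorbs any term that depends only on $P$, such as an entropy.

**Definition 1 (Faithfulness).** A loss and a budget rule are *$(r,R)$-faithful* if, for every $P\in\mathcal P$,
$$
\{Q:W_p(P,Q)\le r\}\subseteq\mathcal A(P)\subseteq\{Q:W_1(P,Q)\le R\}.
$$

The first inclusion expresses coverage and the second expresses consistency. By Kantorovich duality, the second says that the robust risk of every $1$-Lipschitz objective exceeds its nominal risk by at most $R$. Wasserstein DRO achieves $R=r$.

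Our results are stated in terms of
$$
\bar p=\min(p,2),\qquad \rho=\min\{1,\sqrt d\,r^{\bar p/2}\},\qquad
\Psi_p=\begin{cases}\rho,&p<2,\\ \rho\ln(e/\rho),&p\ge2.\end{cases}
$$

## 4 Lower Bounds Based on Balanced Triples

### 4.1 Balanced Triples

A loss sees one model and one batch at a time. We construct a near model and a far model that look the same from this viewpoint.

**Definition 2.** Let $(P,Q,Q')$ be a random triple in $\mathcal P^3$ taking finitely many values. Given the triple, draw $x_1,\dots,x_k$ independently from $P$. The triple is *$k$-balanced* if $(Q,x_{1:k})$ and $(Q',x_{1:k})$ have the same law. It has *gap $(r,R)$* if $W_p(P,Q)\le r$ and $W_1(P,Q')\ge R$ with probability one.

**Lemma 1.** *For every $k$-sample loss, a $k$-balanced triple satisfies $J(Q',P)\le J(Q,P)$ with positive probability.*

The proofs of all lemmas are in Appendix A. Because losses may be unbounded, the balance must be exact and the gap must hold in every outcome. The next two lemmas meet these requirements starting from an average-case construction.

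### 4.2 Balanced Triples from Excursions

Fix an integer $D\ge1$. Let $G$ be a finite abelian group with a translation-invariant metric $\mathsf d$. Suppose a map $\psi:G\to B^{2D}$ satisfies
$$
\mathsf d(x,y)/4\le|\psi(x)-\psi(y)|\le\mathsf d(x,y).
$$
Write $W_{\mathsf d}$ for the $1$-Wasserstein distance on $(G,\mathsf d)$.

**Definition 3.** Fix distributions $\nu_1,\dots,\nu_n$ on $G$. An *excursion* of length $n$ is a sequence of random distributions $\mu_0,\dots,\mu_n$ on $G$, adapted to a finite filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial. We require that $\mu_0=\delta_0$, that $\mu_n$ is a point mass, and that
$$
\mathbb E[\mu_t\mid\mathcal F_{t-1}]=\mu_{t-1}*\nu_t. \tag{1}
$$
With $b_t=\max_{v\in\operatorname{supp}\nu_t}\mathsf d(0,v)$, its *cost* and *gain* are
$$
r_0=\Big(\frac1n\sum_t b_t^p\Big)^{1/p},\qquad
R_0=\frac1n\sum_t\mathbb E\,W_{\mathsf d}(\mu_t,\mu_{t-1}*\nu_t).
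$$
For $p=\infty$, the cost is $\max_tb_t$.

One can view $\mu_t$ as an observer's belief about a hidden random walk. The cost measures how far the walk moves. The gain measures how far each observation moves the belief.

**Lemma 2.** *If an excursion has $R_0>0$ and $n\lceil16n^2/R_0\rceil\le2^D$, then there is a $1$-balanced triple in $B^{3D}$ with gap $(2r_0,R_0/48)$.*

**Lemma 3.** *Let $p<\infty$, $k\ge2$, $0<\eta<1$ and $64k^5/\eta^2\le2^D$. A $1$-balanced triple in $B^{3D}$ with gap $(r_1,R_1)$ yields a $k$-balanced triple in $B^{4D}$ with gap $(r_1+4\eta^{1/p},\,R_1/12-2\eta)$.*

## 5 Construction of Excursions with Large Gain

Let $i(t)\in\{1,\dots,D\}$ be congruent to $t$ modulo $D$.

**Weight Process.** Both constructions use the following process, which has an integer parameter $\kappa\ge1$ and runs for $D\kappa^2$ rounds. Its state is the product distribution $w=\bigotimes_{i\le D}\mathrm{Bernoulli}(w_i)$ on $\{0,1\}^D$. Initially every $w_i$ equals $1/2$. In round $t$, draw a uniform sign $s$ and set
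$$
w_{i(t)}\leftarrow w_{i(t)}+s\gamma,\qquad
\gamma=\frac{\mathbf 1\{0<w_{i(t)}<1\}}{4\kappa}.
$$
Each coordinate stays in $[0,1]$, and $w$ is a martingale. A coordinate is updated at most $\kappa^2$ times, so $\mathbb E(w_i-1/2)^2\le1/16$. It is therefore absorbed with probability at most $1/4$, and in every round
$$
\mathbb E\gamma\ge\frac{3}{16\kappa}. \tag{2}
$$

**Single Refresh.** For $p<2$, we randomize the hidden point once and then reveal it slowly with the weight process.

**Lemma 4.** *For every $\kappa\ge1$ there is an excursion with $n=D\kappa^2$, $r_0=2n^{-1/p}$ and $R_0\ge3/(8\kappa)$.*

**Cascade.** For $p\ge2$, the hidden point takes small steps, and the same steps create uncertainty at many scales. Fix a depth $H\ge1$ and put
$$
K=2^{16},\qquad n_j=DK^{2j},\qquad G=(\mathbb Z/2K^H\mathbb Z)^D.
$$
Let $\nu_t$ be uniform on $\{\pm e_{i(t)}\}$. We define processes of levels $0,\dots,H$ recursively. A level-$j$ process works in *epochs* of $n_j$ rounds and is a point mass between epochs.

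- A level-$0$ process is a point mass that takes an independent step from $\nu_t$ in round $t$.
- A level-$j$ process, $j\ge1$, starts an epoch by launching $2^D$ independent level-$(j-1)$ processes from its current point. These children are indexed by $\{0,1\}^D$.
- During the epoch, its state is the mixture of its children's states. The mixture weights follow a fresh, independent weight process with $\kappa=K^j$.
- At the end of the epoch, all children are point masses. It samples one child according to the weights and keeps only that point.

The cascade is one epoch of a level-$H$ process started at $0$.

**Lemma 5.** *For $1\le H\le e^D$, the cascade is an excursion with*
$$
n=DK^{2H},\qquad r_0=\pi K^{-H}/\sqrt D,\qquad R_0\ge\pi HK^{-H-1}.
$$

In lattice units, the children of a level-$j$ process drift about $K^j\sqrt D$ apart, while their weights change by about $K^{-j}$ per round. Each level thus contributes order $\sqrt D$ to the gain. The main work in the proof is to show that the $H$ contributions add.

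## 6 Analysis

We first state the lower bound and then give a loss that attains it.

**Theorem 1 (Limit of every loss).** *For each $p\in[1,\infty]$ there are $c_p>0$ and $d_p$ with the following property. Let $d\ge d_p$, $2^{-c_pd}\le r\le1$ and $k\le2^{c_pd}$, with $k=1$ if $p=\infty$. For every $k$-sample loss there are $P,Q,Q'\in\mathcal P$ such that*
$$
W_p(P,Q)\le r,\qquad W_1(P,Q')\ge c\,\Psi_p,\qquad J(Q',P)\le J(Q,P).
$$
*Consequently, every $(r,R)$-faithful loss and budget rule has $R\ge c\,\Psi_p$.*

The proof is in Appendix B.1. Tuning the budget cannot help, since any budget that admits $Q$ also admits $Q'$. The case $p=\infty$ shows that the obstruction remains when no point moves farther than $r$.

For the upper bound, let $Z\sim\mathcal N(0,I/d)$ if $p\ge2$. If $p<2$, let $Z$ have density proportional to $(1+|z|^2)^{-(d+1)}$. In both cases $\mathbb E|Z|^2=1$. Set $N=\lceil\log_2(1/\rho)\rceil$ and $h_j=2^{-j}$, and let $Q_j$ be the density of $Y+h_jZ$ for $Y\sim Q$. Define
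$$
\ell_*(Q;x)=-\sum_{j=0}^Nh_j^{1+\bar p/2}\,\mathbb E\ln Q_j(x+h_jZ),\qquad
\Sigma=\sum_{j=0}^Nh_j^{1-\bar p/2}. \tag{3}
$$

**Theorem 2 (An optimal loss).** *Let $d\ge1$, $p\in[1,\infty]$ and $0<r\le1$. The loss $\ell_*$ with budget $\epsilon(P)=J(P,P)+4d\,r^{\bar p}\Sigma$ is $(r,8\rho\Sigma)$-faithful. Moreover, $\Sigma\le2+\log_2(1/\rho)$, and $\Sigma\le4/(2-p)$ when $p<2$.*

The proof, in Appendix B.2, also applies to arbitrary Borel distributions on $B^d$. In the range of Theorem 1, the optimal radius is therefore $\Theta_p(\Psi_p)$.

For $p\ge2$, the loss (3) is a diffusion loss. Let $E(u)$ be the excess mean squared error, on data from $P$ with noise variance $u$, of the posterior-mean denoiser of $Q$. The identity of Verdú (2010) states that
$$
J_\sigma(Q,P):=D_{\mathrm{KL}}\big(P*\mathcal N(0,\sigma^2I)\,\|\,Q*\mathcal N(0,\sigma^2I)\big)=\frac12\int_{\sigma^2}^\infty E(u)\,\frac{du}{u^2}.
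$$
Up to constants, (3) replaces the likelihood weight $u^{-2}$ by $d/u$ on the range $h_N^2/d\le u\le1/d$. This change matters.

**Proposition 1 (Inclusive KL).** *Let $p\ge2$, let $d$ be sufficiently large, and let $2^{-d/20}\le r\le1/2$. For every $\sigma>0$, if $J_\sigma$ is $(r,R)$-faithful under some budget rule, then $R\ge c\sqrt\rho$.*

The proof is in Appendix B.3. Without smoothing, the inclusive KL divergence between two distinct point masses is infinite, so coverage fails for every $r>0$.

**Impact on parameterized generative models.** Now consider $J(\theta,P)=\mathbb E_{P^{\otimes k}}\ell(\theta;x_{1:k})$, where $\ell$ takes values in $(-\infty,+\infty]$ and does not depend on $P$. This includes Wen and Yang's diffusion loss with any schedule, weights and number of steps.

**Corollary 1.** *Let $p,d,r,k$ be as in Theorem 1. Suppose a fixed map $Q\mapsto\theta(Q)$ satisfies $W_1(P_{\theta(Q)},Q)\le\Gamma$ on $\mathcal P$. Suppose also that $J(\theta(Q),P)\le\epsilon(P)$ whenever $W_p(P,Q)\le r$. Then some $P_0\in\mathcal P$ and some $1$-Lipschitz $f$ satisfy*
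$$
\sup_{\theta:\,J(\theta,P_0)\le\epsilon(P_0)}\mathbb E_{P_\theta}f\ \ge\ \mathbb E_{P_0}f+c\,\Psi_p-\Gamma .
$$

For example, $\theta(Q)$ may be the model obtained by training on $Q$. The hypothesis is stronger than that of Wen and Yang's Corollary 1, where the covering parameter may depend on $P_0$.

Some such restriction is necessary. Let $\theta=(P',Q)$ range over pairs with $W_p(P',Q)\le r$, let the model generate $Q$, and charge it $\ell_*(P';x)$. With the smallest feasible budget, $P'$ must equal $P_0$, so the ambiguity set is exactly the Wasserstein ball. This model escapes the bound by storing the nominal distribution separately from its output.

Theorem 1 also limits consistency certificates, under any parameterization. Suppose that, as in Wen and Yang's Lemma 1, the training constraint is shown to imply a bound on some $k$-sample loss of $P_\theta$. If the generative set contains the $r$-ball, then so does the sublevel set of that loss. The bound therefore cannot certify a radius below $c\,\Psi_p$ for all nominal distributions.

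## 7 Conclusion

We determined the trade-off between coverage and consistency for losses of the generated distribution, up to constants depending on $p$, in high dimension and for $r\ge2^{-c_pd}$. A multiscale likelihood is optimal. For finite $p$, batches of size up to $2^{c_pd}$ do not improve the order.

**Future Directions.** We have not determined the optimal radius for $r<2^{-c_pd}$, or for $p=\infty$ with $k\ge2$. Our lower bounds are worst-case over nominal distributions, and their constants are not optimized. It would also be useful to know how much auxiliary information a practical model needs in order to escape Theorem 1.

## References

- Aiyer, Mansour, Moran and Shao (2026). A theoretical framework for statistical evaluability of generative models. arXiv:2604.05324.
- Bellemare et al. (2017). The Cramér distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
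- Dudley (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*
- Dupuis, Farghly, Haddouche, Durmus and Simsekli (2026). Tightening the score matching gap for diffusion models. arXiv:2607.04442.
- Fissler and Ziegel (2019). Order-sensitivity and equivariance of scoring functions. arXiv:1711.09628.
- Khot and Naor (2006). Nonembeddability theorems via Fourier analysis. *Math. Ann.*
- Kingma and Gao (2023). Understanding diffusion objectives as the ELBO with simple data augmentation. *NeurIPS.*
- Kunkel, Trabs and Gneiting (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.
- Naor and Schechtman (2007). Planar earthmover is not in $L_1$. *SIAM J. Comput.*
- Nau (1985). Should scoring rules be "effective"? *Management Science.*
- Verdú (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory.*
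- Wen and Yang (2026). Distributionally robust optimization via generative ambiguity modeling. *ICLR*; arXiv:2602.08976.
- Wu and Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory.*
- Zhang, Li and Jin (2026). Generative distributionally robust optimization. arXiv:2607.24983.
- Zhou (2026). Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

## Appendix A: Lemma Proofs

We repeatedly place distributions in separate clusters. By volume comparison, a maximal $1/2$-separated subset of $B^D$ has at least $2^D$ points $u_i$. Given at most $2^D$ distributions $\alpha_i$ on $B^{d'}$ and probability weights $\omega_i$, their *gluing* is the law of $(u_i,x)/\sqrt2$, where $i\sim\omega$ and $x\sim\alpha_i$. It is supported in $B^{D+d'}$.

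Two gluings $\alpha,\beta$ with the same weights satisfy
$$
W_p(\alpha,\beta)\le\Big(\sum_i\omega_iW_p(\alpha_i,\beta_i)^p\Big)^{1/p},\qquad
W_1(\alpha,\beta)\ge\frac16\sum_i\omega_iW_1(\alpha_i,\beta_i), \tag{4}
$$
with a maximum in the first bound when $p=\infty$. For the first bound, couple within clusters. For the second, take optimal $1$-Lipschitz potentials $f_i$ with $f_i(0)=0$, so that $|f_i|\le1$. The function $(u_i,x)/\sqrt2\mapsto f_i(x)$ is then $4\sqrt2$-Lipschitz.

### A.1 Proof of Lemma 1

Balance gives $\mathbb EJ(Q,P)=\mathbb EJ(Q',P)$. Suppose $J(Q,P)<J(Q',P)$ in every outcome. Then $J(Q,P)$ is always finite. Since there are finitely many outcomes, the expectations satisfy a strict inequality, which is a contradiction. ∎

### A.2 Proof of Lemma 2

Put $Y_t=W_{\mathsf d}(\mu_t,\mu_{t-1}*\nu_t)\in[0,8]$ and $M=\lceil16n^2/R_0\rceil$.

**Step 1: Making the gain hold in every outcome.** View the excursion as a Markov chain whose state at time $s$ is an atom of $\mathcal F_s$. We couple $M$ copies so that:

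(a) given the joint past, each copy moves according to its original transition law;

(b) $\big|\sum_iY_t^i-M\,\mathbb EY_t\big|\le8n^2$ for all $t$, with probability one.

At each step, consider tuples $(\lambda_1,\dots,\lambda_M)$, where $\lambda_i$ is a distribution on the successors of copy $i$. Impose the $n$ equations
$$
\sum_i\sum_y\lambda_i(y)\,\mathbb E[Y_t\mid y]=\sum_i\mathbb E[Y_t\mid\text{current state of copy }i],\qquad t=1,\dots,n.
$$
These tuples form a polytope containing the tuple of true transition laws. That tuple is therefore the mean of a random vertex. Draw this vertex, and then draw each successor from its $\lambda_i$. This gives (a).

The polytope is defined by nonnegativity and $M+n$ equations. A vertex has at most $M+n$ nonzero entries, so at most $n$ of its $\lambda_i$ are not point masses. Each right-hand side above thus changes by at most $8n$ per step. The $t$-th one starts at $M\mathbb EY_t$ and ends at $\sum_iY_t^i$, which gives (b).

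**Step 2: The triple.** Take $n$ independent families of $M$ coupled copies, indexed by $g\in\mathbb Z/n\mathbb Z$. Draw a uniform phase $\tau$. Give family $g$ the age $t\in\{1,\dots,n\}$ congruent to $\tau+g$, and set $\nu_{n+1}=\nu_1$.

For each copy $\mu$, of age $t$, independently draw a uniform $z\in G$ and $V\sim\nu_{t+1}$. Writing $z+\mu$ for a translate, assign this copy the three distributions
$$
z+\mu_t,\qquad (z-V)+\mu_t*\nu_{t+1},\qquad z+\mu_{t-1}*\nu_t .
$$
Map them by $\psi$ and glue the $nM$ clusters with equal weights. This defines $P$, $Q$ and $Q'$, respectively.

**Step 3: Balance.** By (1) and (a), $\mathbb E[P\mid Q']=Q'$.

Next, $z'=z-V$ is uniform and independent of $V$. The first two distributions of a cluster are $z'+V+\mu_t$ and $z'+\mu_t*\nu_{t+1}$. Averaging over the variables $V$ gives $\mathbb E[P\mid Q]=Q$.

A family of age $t<n$ in $Q$ has the same law as a family of age $t+1$ in $Q'$. A family of age $n$ in $Q$ has the same law as a family of age $1$ in $Q'$, because the uniform translations absorb the point masses $\mu_n$. Since $\tau$ is uniform, $Q$ and $Q'$ have the same law.

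Hence $(Q,x_1)$ and $(Q',x_1)$ both arise by drawing a model from this common law and then sampling from that model.

**Step 4: Gap.** In a cluster of age $t$, the first two distributions can be coupled within distance $2b_{t+1}$. Each age occurs in exactly one family, so (4) gives $W_p(P,Q)\le2r_0$. By (4), the lower bound on $\psi$, and (b),
$$
W_1(P,Q')\ge\frac1{24}\Big(R_0-\frac{8n^2}M\Big)\ge\frac{R_0}{48}.\qquad∎
$$

### A.3 Proof of Lemma 3

We glue independent copies of the triple. A few copies receive a large weight under the nominal distribution, and in some of those we exchange the two models. This cancels all moments of orders $2,\dots,k$.

**Step 1: The weights.** Put $A=8k/\eta$ and $y_j=Aj^2$ for $1\le j<k$. Let $L_j$ be the Lagrange basis polynomial for these nodes, evaluated at $1$. Then
$$
|L_j|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2((k-1)!)^2}{(k-1-j)!\,(k-1+j)!}\le2 .
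$$
Let $(\Lambda,S)=(1,+1)$ with probability $\pi_0$. Let $(\Lambda,S)=(y_j,-\operatorname{sign}L_j)$ with probability $\pi_j=\pi_0|L_j|/y_j^2$. Here $\pi_0$ normalizes the law. Interpolating $y^{l-2}$ gives
$$
\mathbb E[S\Lambda^l]=\pi_0\Big(1-\sum_jL_jy_j^{l-2}\Big)=0,\qquad 2\le l\le k. \tag{5}
$$
Also, $\sum_{j\ge1}y_j\pi_j\le4/A$.

Let $q=2^{D-1}$, and identify the field $\mathbb F_q$ with $\{0,\dots,q-1\}$ by any bijection. Draw a uniform monic polynomial $g$ of degree $k$. Its values are $k$-wise independent and uniform, and it takes each value at most $k$ times.

Put $U_i=(g(i)+V_i)/q$, where the $V_i$ are independent and uniform on $[0,1)$. Determine $(\Lambda_i,S_i)$ from $U_i$ using intervals of lengths $\pi_0,\dots,\pi_{k-1}$. These pairs are $k$-wise independent with the law above.

The interval of length $\pi_j$ meets at most $q\pi_j+2$ of the cells $[a/q,(a+1)/q)$. Therefore, in every outcome,
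$$
\frac1q\sum_{i:\Lambda_i\ne1}\Lambda_i\le\frac kq\sum_{j\ge1}y_j(q\pi_j+2)\le\frac{4k}A+\frac{2Ak^4}q\le\eta. \tag{6}
$$

**Step 2: The triple and its gap.** Take $q$ independent copies $(P_i,Q_i,Q_i')$ of the given triple, independent of the weights. Exchange $Q_i$ and $Q_i'$ when $S_i=-1$, and call the resulting pair $(\tilde Q_i,\tilde Q_i')$.

Glue the $P_i$ with weights $\Lambda_i/(2q)$ to obtain $\hat P$. Glue the $\tilde Q_i$ with weights $1/(2q)$ to obtain $\hat Q$, and likewise obtain $\hat Q'$. In each case, put the remaining mass in one extra cluster holding $\delta_0$. That mass is nonnegative by (6).

By (6), each of the three distributions is within total variation $\eta/2$ of its version with no reweighting or exchanges. By (4), those versions have gap $(r_1,R_1/12)$. On the unit ball, $W_p\le2\,\mathrm{TV}^{1/p}$. The triangle inequality gives the stated gap.

**Step 3: Balance.** Every point probability of $\hat P$ is affine in the numbers $\Lambda_iP_i(x)$, since $\Lambda_i=\sum_x\Lambda_iP_i(x)$. It therefore suffices to show that
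$$
\mathbb E\prod_i\mathbf 1\{\tilde Q_i=T_i\}\,\Lambda_i^{l_i}m_i(P_i)
$$
is unchanged when every $\tilde Q_i$ is replaced by $\tilde Q_i'$. Here the $T_i$ are fixed distributions, $m_i$ is a monomial of degree $l_i$, and $\sum_il_i\le k$.

Define $\alpha_i,\beta_i$ by
$$
\alpha_i+\beta_i=\mathbb E[\mathbf 1\{Q_i=T_i\}m_i(P_i)],\qquad
\alpha_i-\beta_i=\mathbb E[\mathbf 1\{Q'_i=T_i\}m_i(P_i)].
$$
The original triple is $1$-balanced, so $\beta_i=0$ when $l_i\le1$. Conditional on all weights and signs, the two expectations are $\prod_i\Lambda_i^{l_i}(\alpha_i\pm S_i\beta_i)$.

Factors with $l_i=0$ are constant, and at most $k$ other factors remain. By $k$-wise independence, the expectations equal
$$
\prod_i\big(\alpha_i\,\mathbb E\Lambda^{l_i}\pm\beta_i\,\mathbb E[S\Lambda^{l_i}]\big).
$$
The second term of each factor vanishes, either because $\beta_i=0$ or by (5). ∎

### A.4 Proof of Lemma 4

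Take $G=(\mathbb Z/2\mathbb Z)^D$ with $\mathsf d(x,y)=2\cdot\mathbf 1\{x\ne y\}$. Let $\psi$ map $G$ to a $1/2$-separated set. Let $\nu_1$ be uniform and $\nu_t=\delta_0$ for $t>1$, so that $r_0=2n^{-1/p}$.

For $1\le t<n$, let $\mu_t$ be the state of the weight process after round $t$. Let $\mu_n$ be a point mass sampled from its final state. Then (1) holds.

A weight update has total variation $\gamma$. By Jensen's inequality, the final sampling cannot reduce the expected distance. Since $W_{\mathsf d}=2\,\mathrm{TV}$, (2) gives $R_0\ge3/(8\kappa)$. ∎

### A.5 Proof of Lemma 5

Let $\|x-y\|$ be the flat distance on the torus $(\mathbb R/2K^H\mathbb Z)^D$, which contains $G$. Set
$$
\mathsf d(x,y)=\frac{\pi\|x-y\|}{K^H\sqrt D},\qquad
\psi(x)=\frac1{\sqrt D}\Big(\cos\frac{\pi x_i}{K^H},\ \sin\frac{\pi x_i}{K^H}\Big)_{i\le D}.
$$
Then $(2/\pi)\mathsf d\le|\psi(x)-\psi(y)|\le\mathsf d$, and the cost is as stated.

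Every process in the cascade satisfies (1), by induction on its level. Indeed, its weights are martingales independent of its children, and the final sampling preserves the mean. In particular, its displacement over an epoch has the law of the random walk with steps $\nu_t$.

Write $W$ for the $1$-Wasserstein distance with cost $\|\cdot\|$. It remains to prove
$$
\frac1n\sum_t\mathbb E\,W(\mu_t,\mu_{t-1}*\nu_t)\ge H\sqrt D/K. \tag{7}
$$

**Step 1: The tree in one round.** Fix $t$ and put $t_j=n_j\lfloor(t-1)/n_j\rfloor$. The processes active at the start of round $t$ form a complete $2^D$-ary tree with root at level $H$. For a level-$j$ node $v$, let its *anchor* $c_v$ be its point at time $t_j$.

The differences between the anchors of children and their parents are independent. Consequently, if $v'$ is the level-$l$ ancestor of $v$, the coordinates of $c_v-c_{v'}$ are independent simple random walks of $(t_j-t_l)/D$ steps, reduced modulo $2K^H$.

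Call level $j<H$ *ripe* at time $t$ if
$$
t_j-t_{j+g}\ge4^{-g}n_{j+g}\qquad\text{for all }1\le g\le H-j.
$$
For uniform $t$, the $g$-th condition fails with probability $4^{-g}$. Each level is thus ripe in at least two thirds of the rounds.

Put $a_j=8K^j\sqrt D$. Call a node $v$ at a ripe level $j$ *selected* if:

(i) every other level-$j$ anchor is farther than $4a_j$ from $c_v$;

(ii) $\|c_v-c_{v'}\|\le a_l/2$ for each ancestor $v'$ of level $l$ with $j<l<H$.

**Step 2: Most nodes are selected.** Consider a simple random walk of $1\le m\le K^{2H}$ steps modulo $2K^H$. Each residue corresponds to an arithmetic progression of binomial values with difference $K^H$. A unimodal law gives such a progression mass at most its largest atom plus $K^{-H}$. Each residue therefore has probability at most $2/\sqrt m$.

Let $U$ have $D$ independent coordinates of this kind. For $y\in G$ and $\alpha\ge1$, Markov's inequality applied to $e^{-\|U-y\|^2/\alpha^2}$ gives
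$$
\Pr(\|U-y\|\le\alpha\sqrt D)\le\Big(\frac{2e(1+\sqrt\pi\alpha)}{\sqrt m}\Big)^D\le\Big(\frac{16\alpha}{\sqrt m}\Big)^D. \tag{8}
$$

Fix $v$ at a ripe level $j$. At most $2^{Dg}$ level-$j$ nodes have their lowest common ancestor with $v$ at level $j+g$. Relative to that ancestor, each of their anchors is independent of $c_v$ and has $\sqrt m\ge K^j(K/2)^g$. Applying (8) with $\alpha=32K^j$ shows that (i) fails with probability at most
$$
\sum_{g\ge1}\big(512\,(4/K)^g\big)^D\le\frac1{31}.
$$

A simple random walk $X$ of at most $m$ steps satisfies $\mathbb Ee^{X^2/(4m)}\le\sqrt2$. Taking $m=K^{2l}$ shows that (ii) fails at a given ancestor with probability at most $(\sqrt2e^{-4})^D\le e^{-3D}$.

Let $\bar\mu^v$ be the state of $v$ at time $t-1$, convolved with $\nu_t$. By (1),
$$
\mathbb E\int\|x-c_v\|^2\,d\bar\mu^v(x)\le n_j=a_j^2/64.
$$
Define $\xi_v=\bar\mu^v\{x:\|x-c_v\|>a_j\}$ if $v$ is selected, and $\xi_v=1$ otherwise. Since $H\le e^D$,
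$$
\mathbb E\xi_v\le\frac1{31}+He^{-3D}+\frac1{64}\le\frac14. \tag{9}
$$

**Step 3: One Lipschitz function for all levels.** For a selected node $v$ of level $j$, let
$$
\phi_v(x)=\min\{a_j,\ \max\{0,\,2a_j-\|x-c_v\|\}\}.
$$
This function is $1$-Lipschitz. It is locally constant outside the closed shell $a_j\le\|x-c_v\|\le2a_j$.

These shells are pairwise disjoint. Within one level, (i) shows that even the supports are disjoint. Now let $v$ and $v'$ be selected at levels $j<l$, and let $v''$ be the level-$l$ ancestor of $v$. By (ii) and $K>4$, the support of $\phi_v$ lies in the open ball of radius $a_l$ about $c_{v''}$. This ball misses the shell of $v'$ if $v'=v''$. Otherwise it misses that shell by condition (i) for $v'$.

Any signed sum of the $\phi_v$ is therefore locally $1$-Lipschitz. Since the torus is geodesic, the sum is $1$-Lipschitz.

For an internal node $u$, let $s_u$ and $\gamma_u$ be the sign and step size of its weight update in round $t$. For a child $v$, put $\chi_v=+1$ if bit $i(t)$ of its index is $1$, and $\chi_v=-1$ otherwise. Our test function is
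$$
f=\sum_us_ug_u,\qquad g_u=\sum_{\text{selected children }v\text{ of }u}\chi_v\phi_v .
$$
Each $g_u$ is $\mathcal F_{t-1}$-measurable.

**Step 4: The gain.** Let $m_u$ be the product of the weights on the path from the root to $u$ at time $t-1$. These products sum to one on each level. For a child $v$ of $u$, let $w^-(v)$ be its weight with the factor for bit $i(t)$ omitted. Then $\sum_vw^-(v)=2$.

The updates in round $t$ are independent, and end-of-epoch sampling preserves the mean. Only paths through $u$ have weights that depend on $s_u$. Hence
$$
\mathbb E\big[s_u(\mu_t-\mu_{t-1}*\nu_t)\mid\mathcal F_{t-1}\big]
=m_u\gamma_u\sum_{v\text{ child of }u}w^-(v)\,\chi_v\,\bar\mu^v. \tag{10}
$$

Suppose the children of $u$ are at a ripe level $j$. Then $|g_u|\le a_j$. If $v$ is selected, $\chi_vg_u=a_j$ within distance $a_j$ of $c_v$. Whether or not $v$ is selected, it follows that
$$
\chi_v\int g_u\,d\bar\mu^v\ge a_j(1-2\xi_v).
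$$

The quantities $m_u$, $\gamma_u$ and $w^-(v)$ depend only on signs drawn by $u$ and its ancestors during their current epochs. Neither the anchors nor $\bar\mu^v$ involve those signs, so these quantities are jointly independent of $\xi_v$. Also, $m_u$ is independent of $\gamma_u$.

By (2), (9) and (10), the parents of a ripe level $j$ contribute at least
$$
2\cdot\frac3{16K^{j+1}}\cdot\frac{a_j}2=\frac{3\sqrt D}{2K}
$$
to $\mathbb E\int f\,d(\mu_t-\mu_{t-1}*\nu_t)$. The parents of other levels contribute zero. Since $f$ is $1$-Lipschitz, this expectation is a lower bound on $\mathbb EW(\mu_t,\mu_{t-1}*\nu_t)$.

Each of the $H$ levels is ripe in at least two thirds of the rounds, which proves (7). ∎

## Appendix B: Theorem Proofs

### B.1 Proof of Theorem 1 and Corollary 1

Put $D=\lfloor d/4\rfloor$, and note that $\rho\ge r$.

If $p<2$, apply Lemma 4 with $\kappa=\lceil(8/r)^{p/2}/\sqrt D\rceil\le C/\rho$. Then $2r_0\le r/2$ and $R_0\ge c\rho$.

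If $p\ge2$, let $H$ be the least positive integer with $K^H\ge4\pi/(r\sqrt D)$. Then $K^{-H}\ge c\rho$ and $H\ge c\ln(e/\rho)$. Moreover, $H\le C\ln(e/r)\le e^D$ in the stated range. Lemma 5 gives $2r_0\le r/2$ and $R_0\ge c\rho\ln(e/\rho)$.

In both cases $n\le Cd/r^2$ and $R_0\ge c\Psi_p\ge cr$. For small $c_p$ and large $d_p$,
$$
n\lceil16n^2/R_0\rceil\le Cd^3r^{-7}\le2^D.
$$
Lemma 2 gives a $1$-balanced triple with gap $(r/2,R_1)$, where $R_1=R_0/48$.

If $k\ge2$, then $p<\infty$. Take $\eta=\min\{(r/8)^p,R_1/48\}\ge c(r/8)^p$. After decreasing $c_p$ and increasing $d_p$, we have $64k^5/\eta^2\le2^D$. Lemma 3 gives a $k$-balanced triple with gap $(r,R_1/24)$.

Pad with zero coordinates to place the triple in $B^d$. Lemma 1 now proves the theorem.

For the corollary, apply the theorem to the loss $\ell(\theta(Q);x_{1:k})$ and set $P_0=P$. The parameter $\theta(Q)$ is feasible, so $\theta(Q')$ is feasible as well. Take a $1$-Lipschitz $f$ on $\mathbb R^d$ with $\mathbb E_{Q'}f-\mathbb E_Pf=W_1(P,Q')$. Replacing $Q'$ by $P_{\theta(Q')}$ changes the expectation by at most $\Gamma$. ∎

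### B.2 Proof of Theorem 2

The loss (3) is finite. With $\Delta_j=D_{\mathrm{KL}}(P_j\|Q_j)$,
$$
J(Q,P)-J(P,P)=\sum_{j=0}^Nh_j^{1+\bar p/2}\Delta_j .
$$

**Coverage.** For Gaussian $Z$, the divergence between the laws of $Z$ and $Z+a$ is $d|a|^2/2$. For the other choice of $Z$, Jensen's inequality and symmetry bound this divergence by
$$
(d+1)\ln\mathbb E\frac{1+|Z-a|^2}{1+|Z|^2}\le(d+1)\ln(1+|a|^2)\le4d|a|^p .
$$
If $W_p(P,Q)\le r$, joint convexity of KL along an optimal coupling gives $\Delta_j\le4d\,r^{\bar p}h_j^{-\bar p}$. Summing shows that $Q\in\mathcal A(P)$.

**Consistency.** If $\rho=1$, the claim follows from $W_1\le2$. Otherwise, $Q\in\mathcal A(P)$ means that
$$
\sum_jh_j^{1+\bar p/2}\Delta_j\le4\rho^2\Sigma.
$$
In Kantorovich duality, it suffices to consider $1$-Lipschitz functions $f:\mathbb R^d\to[-1,1]$. Define $T_jf(x)=\mathbb Ef(x+h_jZ)$ and $A_j=T_jT_{j+1}\cdots T_N$. These operators commute, and $\|f-T_jf\|_\infty\le h_j$. We have
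$$
f=(f-T_Nf)+\sum_{j=1}^NA_j(f-T_{j-1}f)+A_0f .
$$
For bounded $g$,
$$
\Big|\int A_jg\,d(P-Q)\Big|\le2\|g\|_\infty\,\mathrm{TV}(P_j,Q_j).
$$
Pinsker's inequality and Cauchy–Schwarz therefore give
$$
W_1(P,Q)\le2h_N+4\sum_{j=0}^Nh_j\sqrt{\Delta_j/2}
\le2\rho+2\sqrt2\,\sqrt{\Sigma}\,\sqrt{4\rho^2\Sigma}\le8\rho\Sigma .
$$
Finally, $\Sigma\le N+1$. For $p<2$, also $\Sigma\le(1-2^{-(2-p)/2})^{-1}\le4/(2-p)$. ∎

### B.3 Proof of Proposition 1

Suppose $P$ is supported in $\{x:x_d=0,\ |x|\le1/2\}$. Its translate by $re_d$ must be covered, and this translate has $J_\sigma=r^2/(2\sigma^2)$. Hence $\mathcal A(P)$ contains every $Q'$ with $J_\sigma(Q',P)\le r^2/(2\sigma^2)$. We use two such nominal distributions.

**Small noise.** Let $P$ be uniform on $\{\pm e_1/2\}$. Give these points the weights $(1\pm s)/2$ under $Q'$, where $s=\min\{1/2,r/(2\sigma)\}$. By data processing,
$$
J_\sigma(Q',P)\le-\tfrac12\ln(1-s^2)\le s^2.
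$$
Thus $Q'$ is feasible, and
$$
R\ge s/2\ge c\min\{1,r/\sigma\}. \tag{11}
$$

**Large noise.** Put $m=d-1$ and $a=\min\{\sigma/5,1/(2\sqrt m)\}$. Let $P$ be uniform on $\{\pm a\}^m\times\{0\}$. Let $\hat P$ be the empirical distribution of $M=\lceil2^{m/4}\rceil$ independent samples from $P$. A subscript $\sigma$ denotes Gaussian smoothing.

Let $Y$ be one of the first $m$ coordinates under $P_\sigma$, and put
$$
\vartheta=\mathbb E\tanh^2(aY/\sigma^2)\le2a^2/\sigma^2\le0.08.
$$
The samples are independent and $P_\sigma$ is a product measure, so
$$
\mathbb E\,\chi^2(\hat P_\sigma\|P_\sigma)=\frac{(1+\vartheta)^m-1}M
\le\frac{m\vartheta\,(1.08)^m}M\le\frac{2^{-m/8}}{2\sigma^2}\le\frac{r^2}{2\sigma^2}.
$$
Fix a realization satisfying this bound, and let $Q'=(P+\hat P)/2$. It is feasible, because
$$
J_\sigma(Q',P)\le\chi^2(P_\sigma\|Q'_\sigma)\le\tfrac12\chi^2(\hat P_\sigma\|P_\sigma).
$$

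By Hoeffding's inequality, the Hamming balls of radius $m/10$ about the $M$ samples have total $P$-mass at most $Me^{-0.32m}\le1/2$. Therefore $W_1(P,\hat P)\ge a\sqrt{m/10}$, and
$$
R\ge W_1(P,Q')=\tfrac12W_1(P,\hat P)\ge c\min\{1,\sigma\sqrt d\}. \tag{12}
$$

If either minimum in (11) or (12) equals one, then $R\ge c$. Otherwise, multiplying the two bounds gives $R^2\ge c\,r\sqrt d$. In both cases $R\ge c\sqrt\rho$. ∎
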